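\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wtO}{\widetilde O}

\title{Learning the Best Clipping Rule\\ in Heavy-Tailed Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-point zeroth-order (ZO) methods handle heavy-tailed noise by passing each directional difference through a scalar rule, usually clipping, before aggregation. The best rule depends on the unknown noise law and changes along the trajectory. We show that it can be learned at a price that is only polylogarithmic in the dimension $d$.

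Assume smooth samples and weak-$L_p$ gradient noise of scale $\sigma$, with $p\in(1,2]$. Our benchmark is the best \emph{measurable} rule applied to a batch of slightly dithered Gaussian directional derivatives. We give a threshold-free gradient estimator that matches its root-mean-square error with high probability, up to a factor $1+\wtO(d^{-1/2})$ and an additive term $\wtO(\sigma b^{-(p-1)/p})$, using $\wtO(b)$ extra queries. The resulting method, LSR-ZO, returns an $\epsilon$-stationary point of a smooth, lower-bounded nonconvex objective after $T=O(\epsilon^{-2})$ steps and
\[
4\sum_{t<T}M^*(x_t)+\wtO\big(\epsilon^{-\frac{3p-2}{p-1}}\big)
\]
queries. Here $M^*(x)$ is at most the batch size that the best rule needs for relative error $1/2$ at $x$.

We also prove a converse for estimating one gradient of norm at most $\sigma$, when $d$ is at least logarithmic in the batch size. Every admissible law has a twin, with the same mean and the same clipping biases on a geometric grid, on which no adaptive two-point algorithm beats the benchmark by more than a constant factor over all orientations. Finally, if $p<2$ and the mean direction of the outliers converges at a polynomial rate, then $d$ enters the leading term in $\epsilon$ only through logarithms. This last rate is optimal up to logarithms on quadratics with initial gradient $O(\epsilon)$.
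\end{abstract}

\section{Introduction}

Our goal is to find an approximately stationary point of
\[
f(x):=\E_\xi[F(x;\xi)],\qquad x\in\R^d,\quad d\ge2,
\]
from function values. One \emph{query} draws a fresh sample $\xi$ and evaluates $F(\cdot;\xi)$ at two points. With smooth samples and bounded variance, $O(d\epsilon^{-4})$ queries suffice \cite{GL}. Gradient noise in machine learning, however, often has much heavier tails \cite{Sim,Zhang}.

El Bakkali, Chayti, Zhang, Rahali and Saadi \cite{EB} treat this case by clipping each scalar directional difference before aggregation. Under a weak-$L_p$ tail bound, their method RSC-ZO uses $\wtO(d^{p/(2(p-1))}\epsilon^{-(3p-2)/(p-1)})$ queries with high probability. Its threshold is set from worst-case constants in the theory and by grid search in the experiments. They leave adaptive clipping with comparable guarantees as an open direction.

\paragraph{The threshold is only part of the question.}
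Clipping is one of many scalar rules. A rule may also discard large values, keep only signs, or amplify moderate outliers to compensate for the extreme ones it suppresses. The best choice can be polynomially better than every clipping threshold (Proposition~\ref{prop:clip}). We therefore ask for more than a good threshold. Can one method do as well as the best scalar rule for the actual noise at each iterate? And could a method of a different kind do better still?

\paragraph{Why function values make adaptation cheap.}
Judging a rule means measuring its bias, which is driven by rare samples. This looks as hard as estimating the gradient. In one dimension there is indeed essentially no room to adapt beyond the worst-case bounds \cite{Dang}. A two-point oracle is different because it charges a factor $d$ for \emph{finding} a good direction, but not for measuring the gradient \emph{along} a given one. We show that a single subspace of polylogarithmic dimension, computed from one batch, contains an estimate as good as that of any rule. It then suffices to measure the gradient inside this subspace.

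\paragraph{Contributions.}
We introduce the Learned Scalar Rule method, \textbf{LSR-ZO} (Algorithm~\ref{alg}). All upper bounds assume smooth samples and weak-$L_p$ noise. Write $p':=p/(p-1)$.
\begin{itemize}
\item \textbf{A sharp oracle inequality over all scalar rules.}
We identify the best rule in closed form. Our estimator matches it with leading constant $1+\wtO(d^{-1/2})$ and a remainder with no power of $d$ (Theorem~\ref{thm:oracle}). In nonconvex optimization, LSR-ZO pays at most four times the best rule's batch size at each iterate, plus $\wtO((\sigma/\epsilon)^{p'})$. It stops by itself at an $\epsilon$-stationary point (Theorem~\ref{thm:main}).

\item \textbf{A converse at every noise law.}
Fix any law whose mean has norm at most $\sigma$, and let $d$ be at least logarithmic in the batch size. Consider the laws that share its mean and its clipping biases on a geometric grid, up to rotation, and its tail bound up to a constant. On this class, scalar rules are minimax optimal for gradient estimation among all adaptive two-point algorithms, up to a constant factor (Theorem~\ref{thm:twin}).

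\item \textbf{Dimension and tails need not multiply.}
Suppose that the mean direction of outliers larger than $t$ converges at rate $t^{-\gamma}$ (Assumption~\ref{ass:dir}). Without knowing this, LSR-ZO spends
\[
\wtO\big(d(\sigma/\epsilon)^{q}+(\sigma/\epsilon)^{p'}\big),\qquad q=2+\frac{2-p}{p-1+\gamma},
\]
queries per step. Both terms are necessary on quadratics (Theorems~\ref{thm:rate} and~\ref{thm:ratelow}). For the symmetric Pareto noise with $p=3/2$ tested in \cite{EB}, the total bound falls from $\wtO(d^{3/2}\epsilon^{-5})$ to $\wtO(d\epsilon^{-4}+\epsilon^{-5})$.
\end{itemize}

\paragraph{Comparison with related work.}
\emph{Heavy-tailed zeroth-order optimization.}
Besides \cite{EB}, Liu and Luo \cite{LL} obtain the factor $d^{p/(2(p-1))}$ for nonsmooth nonconvex problems. Kornilov et al.\ \cite{Korn} obtain faster convex rates when the noise is known to be symmetric. These methods fix their rule in advance. Li, Lam and Peng \cite{LLP} use a cheap pilot run to match the oracle finite-difference step. This is close to our work in spirit, but it tunes one number, whereas we compete with all functions.

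\emph{Heavy-tailed first-order optimization.}
For smooth $f$ and noise with a bounded $p$-th moment, the optimal first-order complexity has order $\epsilon^{-(3p-2)/(p-1)}$ \cite{Zhang}, which is also the order of our overhead. Weak-$L_p$ noise in convex problems is studied in \cite{Nek}, and gains from near-symmetry in \cite{Puch}. For a known noise density, optimal nonlinearities go back to Polyak and Tsypkin \cite{PT}. Stone \cite{Stone} showed how to learn them in symmetric location models. We require neither symmetry nor a density.

\emph{Techniques.}
The best rule is a projection of Li's inverse regression curve \cite{Li}. Measuring the gradient along surrogate directions appears in guided evolution strategies \cite{Mah,Meier}, and we do it by median-of-means \cite{BCL}. Our lower bounds use Assouad's method for adaptive measurements, as in \cite{ACD,Duchi}. For bounded variance, a lower bound over the whole trajectory is proved in \cite{XY}. Section~\ref{sec:rates} uses Richardson extrapolation, a familiar device in extreme-value statistics \cite{Gomes}. The main new ingredients are the universal dictionary of Lemma~\ref{lem:dict} and the twin construction of Theorem~\ref{thm:twin}.

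\subsection{Assumptions}

\begin{assumption}[Objective]\label{ass:f}
The function $f$ is $L$-smooth, and $\Delta_0:=f(x_0)-\inf f<\infty$.
\end{assumption}

\begin{assumption}[Smooth samples]\label{ass:F}
Almost every $F(\cdot;\xi)$ is $\bar L$-smooth, and $\E\nabla F(x;\xi)=\nabla f(x)$.
\end{assumption}

\begin{assumption}[Weak-$L_p$ noise]\label{ass:tail}
For some $p\in(1,2]$ and $\sigma>0$, the noise $\zeta:=\nabla F(x;\xi)-\nabla f(x)$ satisfies $\Pb(\|\zeta\|>t)\le(\sigma/t)^p$ for all $x$ and all $t>0$.
\end{assumption}

The setting of \cite{EB} is the case $\bar L=L$. Here $\bar L$ only restricts the finite-difference radius. Norms are Euclidean. The constants $c,C>0$ depend only on $p$, and in Section~\ref{sec:rates} also on the parameters $\gamma,c_0$ introduced there.

\subsection{Algorithm}

A query at $x$ along $u$ returns
\[
D(x,u):=\frac{F(x+\mu u;\xi)-F(x-\mu u;\xi)}{2\mu}.
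\]
Let $\bar D(x,u)$ be the average of $b$ independent queries along the same $u$.

The method uses a resolution $\kappa>0$ and an integer $\ell$ that is logarithmic in the problem parameters. Put $t_j:=\kappa^2e^{j/(8\ell)}$. The \emph{dictionary} $\Phi$ is the linear span of the $32\ell^3$ functions
\[
y\mapsto y^{2k+1}\one\{t_j\le y^2<t_{j+1}\},\qquad 0\le k<\ell,\quad -16\ell^2\le j<16\ell^2 .
\]

\begin{algorithm}[H]
\caption{Learned Scalar Rule Zeroth-Order Method (LSR-ZO)}\label{alg}
\begin{algorithmic}[1]
\Require $x_0$, $L$, $\epsilon$, block size $b$, parameters $\kappa$ and $\ell$, radius $\mu\le\kappa e^{-\ell}/(\bar Ld)$
\Function{Estimate}{$x,M$}
\If{$d\le32\ell^3$} $\V\gets\R^d$
\Else
\State draw $u_i\sim N(0,I_d)$ and $Z_i'\sim N(0,1)$, and set $Y_i\gets D(x,u_i)+\kappa Z_i'$, for $i\le M$
\State $\V\gets\{\frac1M\sum_i\phi(Y_i)u_i:\phi\in\Phi\}$
\EndIf
\State for each $e_j$ in an orthonormal basis of $\V$: $g_j\gets$ median of $\ell$ copies of $\bar D(x,e_j)$
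\State \Return $g=\sum_jg_je_j$
\EndFunction
\For{$t=0,1,\dots$}
\State $\nu\gets$ median of $|\bar D(x_t,u)|$ over $\ell$ independent $u\sim N(0,I_d)$
\State \textbf{if} $\nu\le\epsilon/3$ \textbf{then return} $x_t$
\State call $g\gets\textsc{Estimate}(x_t,M)$ for $M=1,2,4,\dots$ until $\|g\|\ge\nu/2$
\State $x_{t+1}\gets x_t-g/L$
\EndFor
\end{algorithmic}
\end{algorithm}

One call to \textsc{Estimate} makes at most $M+32\ell^4b$ queries. When $d>32\ell^3$, its output has the form $\frac1M\sum_i\hat\psi(Y_i)u_i$ for a rule $\hat\psi\in\Phi$ selected by the data.

\subsection{Scalar rules and notation}

Fix $x$, and write $X:=\nabla F(x;\xi)$ and $v:=\nabla f(x)$. For independent $u\sim N(0,I_d)$ and $Z'\sim N(0,1)$, define
\[
Y:=\ip Xu+\kappa Z',\qquad r:=\sqrt{\|X\|^2+\kappa^2},\qquad Z:=Y/r .
\]
Then $Z$ is standard normal and independent of $X$.

A \emph{scalar rule} is a measurable $\psi:\R\to\R$ with $\|\psi\|_2^2:=\E\psi(Y)^2<\infty$. From $M$ independent copies of $(Y,u)$ it produces $G_\psi:=\frac1M\sum_i\psi(Y_i)u_i$, whose mean is $\bar G(\psi):=\E[\psi(Y)u]$. Clipping is the rule $\psi_\tau(y):=\operatorname{sign}(y)\min\{|y|,\tau\}$. With $n:=M/(d-1)$, set
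\[
\rho_M(\psi):=\|\bar G(\psi)-v\|^2+\frac{\|\psi\|_2^2}{n},\qquad
\rho_M:=\inf_\psi\rho_M(\psi),\qquad
M^*(x):=\min\Big\{M\ge1:\rho_M\le\frac{\|v\|^2}4\Big\}.
\]
The infimum may use full knowledge of the law of $X$.

\begin{proposition}[The best rule]\label{prop:best}
Every rule satisfies $\E\|G_\psi-v\|^2\ge\rho_M(\psi)$. Let $s(y):=\E[u\mid Y=y]$, $\Lambda:=\E[s(Y)s(Y)^\top]$ and $w:=(I+n\Lambda)^{-1}v$. Then $\rho_M(\psi)$ is minimized by $\psi^*(y):=n\ip{s(y)}w$, and
\[
\rho_M=v^\top(I+n\Lambda)^{-1}v\ge\|w\|^2 .
\]
\end{proposition}

So $\rho_M$ bounds the mean-square error of every rule from below. The dither $\kappa Z'$ is mild. It changes $\sqrt{\rho_M(\psi)}$ by at most $\kappa\sqrt d$ for a $1$-Lipschitz rule such as clipping, and our query counts depend on $\kappa$ only through $\log(1/\kappa)$.

\section{High-Probability Analysis of LSR-ZO}\label{sec:upper}

\paragraph{Notation.}
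Let $\Pi$ be the orthogonal projection onto $\V$. With the constant $C_p$ of Lemma~\ref{lem:mom}, put
\[
\eta(b):=C_p\,\sigma\,b^{-1/p'}\sqrt{1+\log b}.
\]

\paragraph{Goal.}
The error of \textsc{Estimate} has two parts: the distance from $v$ to $\V$, and the error made inside $\V$. Median-of-means controls the second. For the first, we need $\Phi$ to contain a rule close to $\psi^*$, whatever the law of $X$. This is possible because $Y$ is always a Gaussian scale mixture, which forces $s$ to be essentially analytic.

\begin{lemma}[Universal dictionary]\label{lem:dict}
For every law of $X$ with $\E r\le\kappa e^{\ell/2}$, there is $\tilde s:\R\to\R^d$, with all coordinates in $\Phi$, such that
\[
\sup_y\|\tilde s(y)\|\le4\sqrt\ell,\qquad \big(\E\|s(Y)-\tilde s(Y)\|^2\big)^{1/2}\le C\sqrt\ell\,e^{-\ell/8}.
\]
\end{lemma}

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Suppose Assumptions~\ref{ass:F} and~\ref{ass:tail} hold, $\kappa\le\sigma$, and $\ell\ge C\log\big(2Mb(\sigma+\|v\|)/\kappa\big)$. With probability at least $1-e^{-c\ell}$, the output $g$ of $\textsc{Estimate}(x,M)$ satisfies
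\[
\|v-\Pi v\|\le\Big(1+\frac{C\ell}{\sqrt{d+\ell^3}}\Big)\sqrt{\rho_M}
\qquad\text{and}\qquad
\|g-\Pi v\|\le\eta(b).
\]
In particular,
\[
\|g-\nabla f(x)\|\le\Big(1+\frac{C\ell}{\sqrt{d+\ell^3}}\Big)\inf_\psi\big(\E\|G_\psi-\nabla f(x)\|^2\big)^{1/2}+\eta(b).
\]
\end{theorem}

The second inequality holds even when $M$ is too small. A long output is therefore always a descent direction, and this lets the method find its own batch size.

\begin{theorem}[Convergence of LSR-ZO]\label{thm:main}
Suppose Assumptions~\ref{ass:f}--\ref{ass:tail} hold. Let $0<\kappa\le\epsilon\le\sigma$ and $\delta\in(0,1)$. Choose $b$ and $\ell$ with
\[
\eta(b)\le\frac\epsilon{30},\qquad \ell\ge C\log\frac{2db(\sigma+\sqrt{L\Delta_0})}{\kappa\delta}.
\]
With probability at least $1-\delta$, Algorithm~\ref{alg} stops after $T\le120L\Delta_0/\epsilon^2$ steps, returns $x_T$ with $\|\nabla f(x_T)\|\le\epsilon$, and makes at most
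\[
4\sum_{t<T}M^*(x_t)+33(T+1)\ell^5b
\]
queries.
\end{theorem}

\begin{remark}[Query complexity]
One can take $b=\wtO((\sigma/\epsilon)^{p'})$, so the second term is $\wtO\big((1+L\Delta_0/\epsilon^2)(\sigma/\epsilon)^{p'}\big)$. The method uses $p$ and $\sigma$ only to choose $b$ and $\ell$. Pessimistic values of them inflate this term alone. The sum of the $M^*(x_t)$, which carries the dimension, is set by the noise actually met.
\end{remark}

The proofs are in Appendix~\ref{app:upper}.

\section{Optimality Among All Two-Point Methods}\label{sec:lower}

A general algorithm may repeat directions, choose them adaptively, and combine the answers in any way. We compare with all such algorithms on the problems
\begin{equation}\label{eq:quad}
F(x;\xi)=\tfrac L2\|x\|^2+\ip Xx,\qquad x_0=0 .
\end{equation}
Here $\nabla f(x)=Lx+v$, so finding a point with small gradient is the same as estimating $v=\E X$.

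Let $K$ and $C_1$ be large constants depending on $p$. Let $P$ be a law of $X$ that satisfies Assumption~\ref{ass:tail}. Its \emph{profile} is the list
\[
\big(v,\ \bar G(\psi_{\tau_1}),\dots,\bar G(\psi_{\tau_J})\big),\qquad \tau_j:=\sigma K^j ,
\]
which records the mean and the clipping bias at each threshold. Let $\mathcal N(P)$ be the set of laws that satisfy Assumption~\ref{ass:tail} with scale $C_1\sigma$ and have the same profile as $P$, up to one orthogonal transformation.

\begin{theorem}[Converse at every law]\label{thm:twin}
Let $P$ satisfy Assumption~\ref{ass:tail}, with $\|v\|\le\sigma$ and $\kappa\le\sigma$. Suppose $K^J\ge M$ and $1\le J\le d/2-1$. There is a law $Q\in\mathcal N(P)$, with exactly the profile of $P$, that has the following property. For every adaptive randomized algorithm making $M$ queries to \eqref{eq:quad}, even one that knows $Q$, there is an orthogonal image of $Q$ on which the output $\hat x$ satisfies
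\[
\Pb\Big(\|\nabla f(\hat x)\|^2\ge c\sup_{P'\in\mathcal N(P)}\rho_M(P')\Big)\ge\frac13 .
\]
Here $\rho_M(P')$ is the benchmark computed under $P'$.
\end{theorem}

\begin{remark}[Adaptive optimality]
Take $M\ge32\ell^4b$, so that \textsc{Estimate} makes at most $2M$ queries, and note that $\rho_M\le2\rho_{2M}$. By Theorems~\ref{thm:oracle} and~\ref{thm:twin}, this one estimator is minimax on all the classes $\mathcal N(P)$ with $K^J\ge2M$ at once, up to a constant factor and the remainder $\eta(b)$. The supremum includes $Q$. So on the twins, the estimator also matches any algorithm that is told the entire law up to orientation.
\end{remark}

The proof is in Appendix~\ref{app:lower}.

\section{Explicit Rates for Outliers with a Limiting Direction}\label{sec:rates}

We now evaluate $M^*$ for a family of power-law models. Write $R:=\|\zeta\|$ and $\Theta:=\zeta/R$.

\begin{assumption}[Limiting mean direction]\label{ass:dir}
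There are $\gamma\ge0$ and $c_0>0$ with the following property. For each $x$, some $\theta$ with $\|\theta\|\le1$ satisfies
\[
\big\|\E[(\Theta-\theta)\one\{R>t\}]\big\|\le(\sigma/t)^{p+\gamma}\qquad\text{for all }t\ge\sigma .
\]
If $\theta\ne0$, then also $\Pb(R>t)\ge c_0(\sigma/t)^p$ for all $t\ge\sigma$.
\end{assumption}

For $\gamma=0$ this follows from Assumption~\ref{ass:tail}, with $\theta=0$. Symmetric noise satisfies it for every $\gamma$.

Skewed Pareto noise $\zeta=AU-\E[AU]$, with $A$ Pareto and $U$ any independent random unit vector, satisfies it with $\gamma=1$, $\theta=\E U$ and suitable $\sigma,c_0$. Indeed, $\{R>t\}$ and $\{A>t\}$ differ by an event of probability $O(t^{-p-1})$, and $\|\Theta-U\|=O(1/A)$. In general the assumption fixes the tail of $R$ only up to constants, so the size of the clipping bias cannot be inferred from $p$.

\begin{theorem}[Upper bound]\label{thm:rate}
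Suppose Assumptions~\ref{ass:tail} and~\ref{ass:dir} hold and $\kappa\le\sigma$. Let $q:=2+\frac{2-p}{p-1+\gamma}$, or $q:=2$ if the noise is symmetric. For $v\ne0$ and $B:=\max\{1,\sigma/\|v\|\}$,
\[
M^*(x)\le Cd\,B^q\log(eB).
\]
Hence, in Theorem~\ref{thm:main} with $\kappa=\epsilon$ and the smallest admissible $b$ and $\ell$, the number of queries is
\[
\wtO\Big(\Big(1+\frac{L\Delta_0}{\epsilon^2}\Big)\Big[d\Big(\frac\sigma\epsilon\Big)^{q}+\Big(\frac\sigma\epsilon\Big)^{p'}\Big]\Big).
\]
\end{theorem}

At $\gamma=0$ we have $q=p'$, which gives the $\epsilon$-dependence of \cite{EB} with a factor $d$. If $\gamma>0$ and $p<2$, then $q<p'$. For $d\le(\sigma/\epsilon)^{p'-q}$, the bound then has the order of the standard bound for clipped SGD with full gradients, up to logarithms.

\begin{theorem}[Lower bound]\label{thm:ratelow}
Let $0\le\gamma<\infty$, $q=2+\frac{2-p}{p-1+\gamma}$, $c_0\le(4p')^{-p}$ and $\epsilon\le c\sigma$. Suppose an algorithm with $N$ queries finds an $\epsilon$-stationary point, with probability greater than $2/3$, on every problem \eqref{eq:quad} that satisfies Assumptions~\ref{ass:tail} and~\ref{ass:dir} and $L\Delta_0\le32\epsilon^2$. Then
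\[
N\ge c\big[d(\sigma/\epsilon)^q+(\sigma/\epsilon)^{p'}\big].
\]
The second term is needed even if each query reveals the whole sample gradient.
\end{theorem}

In particular, the overhead in Theorem~\ref{thm:main} cannot be dropped. The last result shows that tuning a threshold cannot give the batch size of Theorem~\ref{thm:rate}.

\begin{proposition}[Clipping is not enough]\label{prop:clip}
Let $p<2$. There is a noise law, satisfying Assumptions~\ref{ass:tail} and~\ref{ass:dir} with $\sigma=3$ and every $\gamma$, for which the following holds. If $v=\epsilon e_2$, $\kappa\le\epsilon\le c$, and $\rho_M(a\psi_\tau)\le\epsilon^2/4$ for some $a\in\R$ and $\tau>0$, then $M\ge cd\epsilon^{-p'}$.
\end{proposition}

For this law, Theorem~\ref{thm:rate} gives $M^*=\wtO(d\epsilon^{-q})$ with $q$ arbitrarily close to $2$. The proofs are in Appendix~\ref{app:rates}.

\section{Discussion and Conclusion}

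With a two-point oracle, measuring a gradient inside a small subspace is much cheaper than finding it. This makes it possible to learn the whole clipping rule at each iterate. The dimension-dependent cost is then governed by $v^\top(I+n\Lambda)^{-1}v$, a property of the actual noise, while the worst-case tail parameters enter only the overhead. Our converse supports the design proposed in \cite{EB}: applying a scalar rule before aggregation is minimax optimal on each class $\mathcal N(P)$, although that rule need not be clipping.

\paragraph{Limitations.}
The lower bounds concern one gradient, or equivalently the quadratics \eqref{eq:quad}. We do not claim that these costs must be paid again at every iterate. Theorem~\ref{thm:twin} also leaves room for a special algorithm to exploit features of $P$ outside its profile, such as atoms.

The analysis assumes exact function values and a polynomially small radius $\mu$, smaller than that of \cite{EB}. The method needs $L$ and valid bounds for $p$ and $\sigma$, and it stores polylogarithmically many vectors. The logarithmic factors are large, and we report no experiments.

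\appendix

\section{Proofs for the High-Probability Analysis}\label{app:upper}

\paragraph{Notation.}
Given $X$, the pair $(u,Z)$ is Gaussian with $\E[uZ\mid X]=X/r$. Hence
\begin{equation}\label{eq:cond}
u\mid(X,Y)\sim N\big(W,\ I-XX^\top/r^2\big),\qquad W:=ZX/r,\qquad\|W\|\le|Z| .
\end{equation}
It follows that $s(Y)=\E[W\mid Y]$, that $\bar G(\psi)=\E[\psi(Y)W]=\E[\psi(Y)s(Y)]$, and that $\|\bar G(\psi)\|\le\|\psi\|_2$. Gaussian integration by parts in $Z$ gives
\begin{equation}\label{eq:clipmean}
\bar G(\psi_\tau)=\E[X\one\{|Y|\le\tau\}].
\end{equation}
Integrating the tail of $R=\|\zeta\|$ gives, for $\tau>0$ and $\tau\ge\sigma$ respectively,
\begin{equation}\label{eq:tail}
\E[R\one\{R>\tau\}]\le p'\sigma^p\tau^{1-p},\qquad
\E\min\{R,\tau\}^2\le\sigma^p\tau^{2-p}\big(1+2\log(\tau/\sigma)\big).
\end{equation}
Sample smoothness and the choice of $\mu$ give
\begin{equation}\label{eq:fd}
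|D(x,u)-\ip Xu|\le\bar L\mu\|u\|^2/2\le\kappa e^{-\ell}\|u\|^2/(2d).
\end{equation}

\subsection{The best rule and its approximation}

\begin{proof}[Proof of Proposition~\ref{prop:best}]
The covariance in \eqref{eq:cond} has trace at least $d-1$. By the law of total variance, $\E\|G_\psi-\bar G(\psi)\|^2\ge(d-1)\|\psi\|_2^2/M$, which is the first claim.

Next, $\bar G(\psi^*)=n\Lambda w=v-w$. The derivative of the convex functional $\rho_M(\cdot)$ at $\psi^*$ in direction $\phi$ is $-2\ip w{\bar G(\phi)}+2\E[\psi^*\phi]/n=0$. So $\psi^*$ is a minimizer, with value $\|w\|^2+nw^\top\Lambda w=\ip vw$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dict}]
Let $\mathcal G$ be the event that $Y^2$ lies in a cell $[t_j,t_{j+1})$ of the dictionary and that $t_j\le2\ell r^2$ for this $j$. If $\mathcal G$ fails, then $Z^2>2\ell$, or $|Z|<e^{-\ell}$, or $|Y|\ge\kappa e^\ell$. Hence $\Pb(\mathcal G^c)\le3e^{-\ell/2}$.

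Fix a cell $j$. If $\Pb(t_j\le2\ell r^2)=0$, set $\tilde s=0$ on it. Otherwise, let $\E_j$ be expectation under the law of $X$ reweighted in proportion to $r^{-1}e^{-t_j/(2r^2)}\one\{t_j\le2\ell r^2\}$. On the cell, write $y^2=t_j(1+z/(2\ell))$. Since $e^{1/(8\ell)}\le1+1/(6\ell)$, we have $0\le z\le1/3$. Bayes' formula gives
\[
\bar s(y):=\E[W\mid Y=y,\mathcal G]=\frac y{\sqrt{t_j}}H(z),\qquad
H(z):=\frac{\E_j[Ve^{-az}]}{\E_j[e^{-az}]},
\]
where $a:=t_j/(4\ell r^2)\le1/2$, and $V:=\sqrt{t_j}X/r^2$ has norm at most $\sqrt{2\ell}$.

For complex $|z|\le1$ we have $\operatorname{Re}e^{-az}\ge\cos(1/2)|e^{-az}|$. So $H$ is holomorphic on the unit disc, and $\|H\|\le\sqrt{2\ell}/\cos(1/2)\le2\sqrt\ell$ there. By Cauchy's estimate, its Taylor coefficients, which are real vectors, have norm at most $2\sqrt\ell$.

Define $\tilde s$ on the cell by replacing $H$ with its Taylor polynomial of degree $\ell-1$. Set $\tilde s=0$ outside all cells. Its coordinates lie in $\Phi$. Summing geometric series with ratio $1/3$ gives $\|\tilde s\|\le4\sqrt\ell$ and $\|\bar s-\tilde s\|\le4\sqrt\ell\,3^{-\ell}$. Finally,
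\[
s(Y)-\tilde s(Y)=\Pb(\mathcal G\mid Y)\,(\bar s-\tilde s)(Y)+\E\big[(W-\tilde s(Y))\one_{\mathcal G^c}\mid Y\big].
\]
By the Jensen and H\"older inequalities, the last term has $L_2$ norm at most
\[
\big(\E(|Z|+4\sqrt\ell)^4\big)^{1/4}\,\Pb(\mathcal G^c)^{1/4}\le C\sqrt\ell\,e^{-\ell/8}.\qedhere
\]
\end{proof}

\subsection{Measurements along given directions}

\begin{lemma}[Median-of-means]\label{lem:mom}
Let $\kappa\le\sigma$ and $\ell\ge C\log(2b)$. For a suitable constant $C_p$ in $\eta(b)$, each of the following holds with probability at least $1-e^{-c\ell}$:
\begin{enumerate}
\item[(a)] $\|g-\Pi v\|\le\eta(b)$, conditionally on any $\V$ of dimension at most $32\ell^3$;
\item[(b)] $0.4\|v\|-\eta(b)\le\nu\le\|v\|+\eta(b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar\zeta$ be the mean of $b$ copies of $\zeta$. Put $\tau:=\sigma(40b)^{1/p}$ and $\zeta':=\zeta\one\{R\le\tau\}$. With probability at least $39/40$, no copy has norm above $\tau$. By Chebyshev's inequality, each of the bounds
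\[
\|\bar\zeta\|\le\eta_0:=\|\E\zeta'\|+\sqrt{40\,\E\|\zeta'\|^2/b},\qquad
|\ip{\bar\zeta}{e_j}|\le\eta_j:=|\ip{\E\zeta'}{e_j}|+\sqrt{40\,\E\ip{\zeta'}{e_j}^2/b}
\]
therefore holds with probability at least $0.95$. Orthonormality gives $\sum_{j\ge1}\eta_j^2\le\eta_0^2$. By \eqref{eq:tail} and $\E\zeta=0$, we can choose $C_p$ so that $\eta_0+50\sigma/b\le\eta(b)$. Note also that $\kappa e^{-\ell}\le\sigma/b$.

(a) By Hoeffding's inequality and \eqref{eq:fd}, $|g_j-\ip v{e_j}|\le\eta_j+\sigma/(bd)$ except with probability $e^{-\ell/8}$. Take a union bound over $j$ and sum the squares.

(b) By \eqref{eq:fd} and Markov's inequality, $\bar D(x,u)$ is within $50\sigma/b$ of $\ip{v+\bar\zeta}u$ with probability at least $0.99$. Given $\bar\zeta$, this inner product is distributed as $\|v+\bar\zeta\|Z$. Both $\Pb(|Z|\le1)$ and $\Pb(|Z|\ge0.4)$ exceed $0.68$. So each of the two claimed bounds holds for $|\bar D(x,u)|$ with probability at least $0.62$. Hoeffding's inequality transfers them to the median.
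\end{proof}

\subsection{Oracle inequality and convergence}

We use the vector Bernstein inequality \cite[Theorem~5]{Mir}, as quoted in \cite{EB}. Suppose independent centered vectors have norms at most $a$, and their second moments sum to at most $V$. Then their sum has norm at most $\sqrt V(1+\sqrt{2\ell})+4a\ell/3$ with probability at least $1-e^{-\ell}$.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
The bound on $\|g-\Pi v\|$ is Lemma~\ref{lem:mom}(a). If $d\le32\ell^3$, then $\Pi v=v$. So assume $d>32\ell^3$, and write $\rho:=\rho_M$.

Given $(u_i,\xi_i)$, the observed $Y_i$ and its ideal version $\ip{X_i}{u_i}+\kappa Z_i'$ are Gaussians of variance $\kappa^2$. Their means differ by at most \eqref{eq:fd}. The two batches are thus within total variation $Me^{-\ell}$, and we may work with the ideal one.

\emph{Choice of the rule.}
The condition on $\ell$ allows us to apply Lemma~\ref{lem:dict}, and makes its error at most $1/M$. Let $\psi:=n\ip{\tilde s}w\in\Phi$, so that $G_\psi\in\V$. Since $\|w\|^2\le\rho$,
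\[
|\psi|\le B:=4n\sqrt{\ell\rho},\qquad\|\psi-\psi^*\|_2\le\frac{\sqrt\rho}{d-1}.
\]
The map $\phi\mapsto\sqrt{\rho_M(\phi)}$ is Lipschitz for $\|\cdot\|_2$ with constant $\sqrt{1+1/n}\le\sqrt d$. Therefore
\begin{equation}\label{eq:near}
\sqrt{\rho_M(\psi)}\le(1+2/\sqrt d)\sqrt\rho,\qquad\|\psi\|_2^2\le Cn\rho .
\end{equation}

\emph{Concentration.}
Write $G_\psi=A+N$, where $A:=\frac1M\sum_i\psi(Y_i)W_i$. Put $Q:=\frac1M\sum_i\psi(Y_i)^2$.

First, the scalar Bernstein inequality gives $\sqrt Q\le\|\psi\|_2+B\sqrt{\ell/M}$, except with probability $e^{-\ell}$. Hence
\begin{equation}\label{eq:Q}
\sqrt{Q/n}\le\|\psi\|_2/\sqrt n+C\ell\sqrt{\rho/d}.
\end{equation}

Second, except with probability $Me^{-\ell}$, replacing each $W_i$ by $W_i\one\{Z_i^2\le2\ell\}$ leaves $A$ unchanged. This replacement shifts the mean of $A$ by at most $Be^{-\ell}\le B/M$. Apply the vector Bernstein inequality with $a=2B\sqrt{2\ell}/M$ and $V=2\ell\|\psi\|_2^2/M$ to obtain
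\begin{equation}\label{eq:A}
\|A-\bar G(\psi)\|\le C\sqrt\rho\,\big(\ell/\sqrt d+\ell^2/d\big)\le C\ell\sqrt{\rho/d}.
\end{equation}

Third, condition on all $(X_i,Y_i)$. By \eqref{eq:cond}, $N$ is a centered Gaussian vector with covariance at most $(Q/M)I$. Gaussian concentration gives, except with probability $e^{-\ell}$,
\[
\|\bar G(\psi)-v+N\|\le\big(\|\bar G(\psi)-v\|^2+dQ/M\big)^{1/2}+\sqrt{2\ell Q/M}.
\]
Since $M=n(d-1)$, inequalities \eqref{eq:near} and \eqref{eq:Q} bound the right side by $(1+C\ell/\sqrt d)\sqrt\rho$. Add \eqref{eq:A} and use $\|v-\Pi v\|\le\|v-G_\psi\|$. The failure probabilities sum to at most $e^{-c\ell}$. The last claim of the theorem follows from Proposition~\ref{prop:best}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a computation of $\nu$ \emph{good} if Lemma~\ref{lem:mom}(b) holds for it. Call a run of \textsc{Estimate} good if both bounds of Theorem~\ref{thm:oracle} hold. Suppose for now that all of them are good. Write $\eta:=\eta(b)\le\epsilon/30$ and $v:=\nabla f(x_t)$.

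If the method returns $x_t$, then $\|v\|\le(\epsilon/3+\eta)/0.4\le\epsilon$. Otherwise $\|v\|\ge0.3\epsilon\ge9\eta$.

An accepted vector lies in $\V$ and has $\|g\|\ge\epsilon/6\ge5\eta$. So $\ip vg=\ip{\Pi v}g\ge\|g\|^2-\eta\|g\|\ge0.8\|g\|^2$. By smoothness,
\[
f(x_{t+1})\le f(x_t)-\frac{0.3\|g\|^2}L\le f(x_t)-\frac{\epsilon^2}{120L}.
\]
This bounds $T$. It also keeps $\|v\|^2\le2L(f(x_t)-\inf f)\le2L\Delta_0$.

The factor in Theorem~\ref{thm:oracle} is at most $1+C/\sqrt\ell\le1.2$. If $M\ge M^*(x_t)$, we thus have $\|v-\Pi v\|\le0.6\|v\|$ and $\|\Pi v\|\ge0.8\|v\|$. Then
\[
\|g\|\ge0.8\|v\|-\eta\ge(\|v\|+\eta)/2\ge\nu/2,
\]
and $g$ is accepted. So every batch size tried is below $2M^*(x_t)$, and they sum to less than $4M^*(x_t)$.

The bound on $M^*$ in Theorem~\ref{thm:rate} is proved independently in Appendix~\ref{app:rates}. With $\gamma=0$ it gives $M^*(x_t)\le Cd(\sigma/\epsilon)^{p'+1}$. Each step therefore runs \textsc{Estimate} at most $\ell$ times, and every run meets the condition on $\ell$ in Theorem~\ref{thm:oracle}. The other queries in the step number at most $\ell b+32\ell^5b$.

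Finally, as long as all earlier computations are good, the next one is bad with conditional probability at most $e^{-c\ell}$. At most $(120L\Delta_0/\epsilon^2+1)(\ell+1)$ computations occur up to termination or the first bad one. A union bound completes the proof.
\end{proof}

\section{Proofs for Optimality Among All Two-Point Methods}\label{app:lower}

\paragraph{Roadmap.}
We first bound the error of any algorithm on a Gaussian mixture. We then use a fixed-point argument to build a mixture with the profile of $P$. Last, we show that its information matrix is dominated by a matrix that scalar rules can exploit.

\begin{lemma}[Gaussian identity; see \cite{Bock}]\label{lem:bock}
Let $X\sim N(a,\varsigma^2I_d)$ and $X^+\sim N((a,0,0),\varsigma^2I_{d+2})$. For bounded measurable $\chi$, we have $\E[X\chi(\|X\|)]=a\,\E\chi(\|X^+\|)$.
\end{lemma}

\begin{proof}
Take $\varsigma=1$. Differentiating the density shows that the gradient of $\E\chi(\|X\|)$ in $a$ is $\E[(X-a)\chi(\|X\|)]$. Also, $\|X\|^2$ is chi-squared with $d+2k$ degrees of freedom, where $k$ is Poisson with mean $\|a\|^2/2$. Differentiating the Poisson weights shows that the same gradient equals $a\,(\E\chi(\|X^+\|)-\E\chi(\|X\|))$.
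\end{proof}

\begin{lemma}[Hidden orientation]\label{lem:assouad}
Let $X=m+SU/\sqrt d$, where $U\sim N(0,I_d)$ is independent of the integrable pair $(m,S)$, and $S>0$. Suppose $m$ takes values in a subspace $E$ of dimension at most $d/2$. For a unit vector $e\in E$, put $\mathcal I(e):=\E[\ip me^2/S^2]$. For every algorithm making $M$ queries to \eqref{eq:quad}, there is an orthogonal image of the law of $X$ on which
\[
\Pb\Big(\|\nabla f(\hat x)\|^2\ge\frac{\ip ve^2}{16\,(1+128M\mathcal I(e)/d)}\Big)\ge\frac13 .
\]
\end{lemma}

\begin{proof}
Let $k:=\lceil d/2\rceil$, and pick orthonormal $e_1,\dots,e_k$ orthogonal to $E$. Put $\alpha^2:=(1+128M\mathcal I(e)/d)^{-1}$. For $z\in\{\pm1\}^k$, let $O_z$ be an orthogonal map that fixes $E\cap e^\perp$ and sends $e$ to $\sqrt{1-\alpha^2}\,e+\alpha k^{-1/2}\sum_lz_le_l$. Then $O_zX$ has the law of $O_zm+SU/\sqrt d$.

A query reveals two linear measurements of a sample, which we may take along orthonormal vectors. Reveal also the unrotated pair $(m,S)$, whose law does not depend on $z$. Given the past, a measurement along a unit vector $a$ is Gaussian with variance $S^2/d$. Flipping $z_l$ changes its mean by $2\alpha|\ip me\ip a{e_l}|/\sqrt k$.

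Let $\Pb_z$ be the law of the transcript, and let $z^l$ be $z$ with entry $l$ flipped. The chain rule and $\sum_l\ip a{e_l}^2\le1$ give
\[
\frac1k\sum_l\mathrm{KL}(\Pb_z\|\Pb_{z^l})\le\frac{2M}k\cdot\frac{2\alpha^2d}k\,\mathcal I(e)\le\frac{16\alpha^2M\mathcal I(e)}d\le\frac18 .
\]
By Pinsker's inequality, the average total variation between neighbors is at most $1/4$. For uniform $z$, any estimate of $z$ therefore has an expected fraction of at least $3/8$ wrong signs. So at least $k/16$ signs are wrong with probability at least $1/3$.

Apply this to the signs of $\ip ve\ip{-L\hat x}{e_l}$. Each wrong sign contributes at least $\alpha^2\ip ve^2/k$ to $\|L\hat x+O_zv\|^2=\|\nabla f(\hat x)\|^2$. Some $z$ then satisfies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twin}]
If $v=0$, all the benchmarks vanish, so assume $v\ne0$. In Steps 1--3, the constants $C$ do not depend on $K$.

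\emph{Step 1: bands.}
Let $I_0:=[0,\tau_1]$, $I_j:=(\tau_j,\tau_{j+1}]$ for $1\le j<J$, and $I_J:=(\tau_J,\infty)$. Put $\beta_j:=\E_P[X\one\{|Y|\in I_j\}]$. By \eqref{eq:clipmean}, prescribing the profile is the same as prescribing $\beta_0,\dots,\beta_J$. For $0\le i\le J$, define
\[
S_i:=\sigma K^{i+1/2},\qquad\pi_i:=\pi_0K^{-pi},\qquad\omega_i:=\sqrt{\pi_i}\,S_i,
\]
where $\pi_0\in[1/2,1]$ is chosen so that $\sum_i\pi_i=1$.

Since $r\le R+2\sigma$, we have $\Pb(r>t)\le(3\sigma/t)^p$. Conditioning on $Z$ and integrating this tail gives $\|\beta_j\|\le C\sigma K^{-(p-1)j}$. Thus
\begin{equation}\label{eq:beta}
\|\beta_j\|\le CK^{-1/2}\pi_jS_j .
\end{equation}

\emph{Step 2: the twin.}
For vectors $y_i$ with $\|y_i\|\le\pi_iS_i$, consider the mixture
\[
Q_y:=\sum_i\pi_i\,N\big(y_i/\pi_i,\ S_i^2I_d/d\big).
\]
By Lemma~\ref{lem:bock}, its $j$-th band mean is $\sum_iA_{ij}y_i$, where $A_{ij}:=\Pb(r_i^+|Z|\in I_j)$. Here $(r_i^+)^2:=\|X_i^+\|^2+\kappa^2$, and $X_i^+$ is the $(d+2)$-dimensional version of component $i$, independent of $Z$. The matrix $A$ is continuous in $y$, and its rows sum to one.

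We have $\E(r_i^+)^4\le CS_i^4$. We also have $\E(r_i^+)^{-2}\le S_i^{-2}$, because $\E[1/\chi^2_{d+2}]=1/d$ and noncentrality makes a chi-squared variable stochastically larger. Markov's inequality and $\Pb(|Z|\le t)\le t$ now give
\begin{equation}\label{eq:Aij}
A_{ij}\le CK^{2-4(j-i)}\ \ (j>i),\qquad A_{ij}\le K^{1/2-(i-j)}\ \ (j<i),\qquad1-A_{ii}\le CK^{-1/2}.
\end{equation}

Consider the map $y\mapsto\big(\beta_j+y_j-\sum_iA_{ij}y_i\big)_j$. Since $\pi_iS_i/(\pi_jS_j)=K^{(p-1)(j-i)}$, the bounds \eqref{eq:beta} and \eqref{eq:Aij} show that its $j$-th component has norm at most $CK^{-1/2}\pi_jS_j$. For large $K$, it therefore sends the product of the balls $\|y_j\|\le\pi_jS_j$ into itself. By Brouwer's theorem it has a fixed point $y$. The law $Q:=Q_y$ has band means $\beta_j$, and hence the profile of $P$.

Under $Q$, we have $\|X-v\|\le S(2+\|U\|/\sqrt d)$, where $S$ is the scale of the chosen component. Also $\Pb(S>t)\le2(\sigma\sqrt K/t)^p$. So $Q\in\mathcal N(P)$ once $C_1$ is large in terms of $K$.

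\emph{Step 3: information in the twin.}
For any vector $e$,
\[
\frac{\ip{\beta_j}e}{\omega_j}=\sum_iA_{ij}\frac{\omega_i}{\omega_j}\cdot\frac{\ip{y_i}e}{\omega_i},\qquad\frac{\omega_i}{\omega_j}=K^{(1-p/2)(i-j)}.
\]
By \eqref{eq:Aij}, the matrix $(A_{ij}\omega_i/\omega_j)-I$ has absolute row and column sums at most $CK^{-(p-1)/2}$. Fix $K$ so large that these are at most $1/2$. Its operator norm is then at most $1/2$, and
\[
\mathcal I(e)=\sum_i\frac{\ip{y_i}e^2}{\omega_i^2}\le4\sum_{j\le J}\frac{\ip{\beta_j}e^2}{\omega_j^2}.
\]
Put $\Sigma:=\sum_{j<J}\beta_j\beta_j^\top/\omega_j^2$. Since $\|\beta_J\|^2/\omega_J^2\le\pi_J\le1/M$, every unit vector $e$ satisfies
\[
1+128M\mathcal I(e)/d\le C\,e^\top(I+n\Sigma)e .
\]
Take $e$ proportional to $(I+n\Sigma)^{-1}v$. It lies in the span of the $y_i$, whose dimension is at most $J+1\le d/2$. Lemma~\ref{lem:assouad} then gives, with probability at least $1/3$,
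\[
\|\nabla f(\hat x)\|^2\ge c\,v^\top(I+n\Sigma)^{-1}v .
\]

\emph{Step 4: scalar rules attain this bound.}
Let $P'\in\mathcal N(P)$. The benchmark is orthogonally invariant, so we may assume that $P'$ has band means $\beta_j$. Let $\phi_0:=\psi_{\tau_1}$ and $\phi_j:=\psi_{\tau_{j+1}}-\psi_{\tau_j}$ for $1\le j<J$. Then $\bar G(\phi_j)=\beta_j$ and $|\phi_j|\le\tau_{j+1}$. For $j\ge1$, $\phi_j$ vanishes on $[-\tau_j,\tau_j]$.

Under $P'$ we have $\Pb(|Y|>t)\le(3C_1\sigma/t)^p$. So for $i\le j$,
\[
\E|\phi_i(Y)\phi_j(Y)|\le C\tau_{i+1}\tau_{j+1}K^{-pj}\le C\omega_i\omega_jK^{-p(j-i)/2}.
\]
Hence $\|\sum_ja_j\phi_j\|_2^2\le C\sum_ja_j^2\omega_j^2$. The ridge regression identity now yields
\[
\rho_M(P')\le C\min_a\Big\{\Big\|v-\sum_{j<J}a_j\beta_j\Big\|^2+\frac1n\sum_{j<J}a_j^2\omega_j^2\Big\}=C\,v^\top(I+n\Sigma)^{-1}v .\qedhere
\]
\end{proof}

\section{Proofs for the Explicit Rates}\label{app:rates}

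\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\tau\ge\sigma$ and $h(a):=\Pb(a|Z|>1)$. By \eqref{eq:clipmean},
\[
v-\bar G(\psi_\tau)=\E H_\tau(v+\zeta),\qquad H_\tau(z):=z\,h\big(\sqrt{\|z\|^2+\kappa^2}/\tau\big).
\]
For every $k>0$ we have $0\le h(a)+ah'(a)\le C_k\min\{1,a^k\}$. At $a=\sqrt{\|z\|^2+\kappa^2}/\tau$, the middle quantity bounds the norm of the Jacobian of $H_\tau$. Taking $k=1$ gives
\begin{equation}\label{eq:shift}
\|\E H_\tau(v+\zeta)-\E H_\tau(\zeta)\|\le C\|v\|(\|v\|+\sigma)/\tau .
\end{equation}

Write $H_\tau(\zeta)=\varphi(R)\Theta$ and $a_\tau:=\E\varphi(R)$. Here $\varphi(0)=0$ and $0\le\varphi'(t)\le C_k\min\{1,(\max\{t,\sigma\}/\tau)^k\}$. For $k>1$, splitting the integral at $\tau$ gives
\[
\int_0^\infty\varphi'(t)\min\{1,(\sigma/t)^k\}\,dt\le C_k\sigma^k\tau^{1-k}.
\]
Insert $\varphi(R)=\int_0^\infty\varphi'(t)\one\{R>t\}\,dt$, and use this bound with $k=p+\gamma$ and with $k=p$:
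\begin{equation}\label{eq:res}
\|\E H_\tau(\zeta)-a_\tau\theta\|\le C\sigma(\sigma/\tau)^{p-1+\gamma},\qquad a_\tau\le C\sigma^p\tau^{1-p}.
\end{equation}

If $\theta=0$, take $\psi:=\psi_\tau$. Otherwise $a_\tau\ge\tau h(1)\Pb(R>\tau)\ge c\sigma^p\tau^{1-p}$, so $a_{K'\tau}\le a_\tau/2$ for some constant $K'$. In that case take
\[
\psi:=(1+\lambda)\psi_{K'\tau}-\lambda\psi_\tau,\qquad\lambda:=\frac{a_{K'\tau}}{a_\tau-a_{K'\tau}}\in[0,1],
\]
which cancels the multiples of $\theta$. In both cases, \eqref{eq:shift} and \eqref{eq:res} give
\[
\|\bar G(\psi)-v\|\le C\sigma(\sigma/\tau)^{p-1+\gamma}+C\|v\|(\|v\|+\sigma)/\tau .
\]
This is at most $\|v\|/4$ for $\tau:=C'\max\{\|v\|,\sigma B^{1/(p-1+\gamma)}\}$ with $C'$ large. For symmetric noise, $\E H_\tau(\zeta)=0$, so $\psi=\psi_\tau$ with $\tau:=C'\max\{\|v\|,\sigma\}$ suffices.

Next, $|\psi(Y)|\le C(1+|Z|)\min\{r,\tau\}$. If $\|v\|\ge\sigma$, then $\|\psi\|_2^2\le C\tau^2\le C\|v\|^2$. If $\|v\|<\sigma$, then $r\le R+2\sigma$, and \eqref{eq:tail} gives
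\[
\|\psi\|_2^2\le C\sigma^p\tau^{2-p}\log(e\tau/\sigma)\le C\|v\|^2B^q\log(eB).
\]
So $\rho_M(\psi)\le\|v\|^2/4$ once $n\ge CB^q\log(eB)$. The query bound follows from Theorem~\ref{thm:main}, whose proof shows that $\|\nabla f(x_t)\|\ge0.3\epsilon$ for $t<T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratelow}]
It suffices to prove each term separately. On \eqref{eq:quad} we have $L\Delta_0=\|v\|^2/2$.

\emph{First term.}
Let $\|v\|=8\epsilon$ and $k:=p-1+\gamma$. Define $\tau$ by $C'\|v\|\tau^k=\sigma^{k+1}$, with $C'$ large. Then $\tau\ge\sigma$ for $\epsilon\le c\sigma$. Let $S$ be Pareto with $\Pb(S>t)=(\sigma/(2t))^p$ for $t\ge\sigma/2$. Put $X:=\lambda(S)v+SU/\sqrt d$, where
\[
\lambda(S):=\lambda_1\one\{\tau<S\le2\tau\}+\one\{S>2\tau\},\qquad
\lambda_1:=\frac{\Pb(S\le2\tau)}{\Pb(\tau<S\le2\tau)}\in\big[1,\,8(\tau/\sigma)^p\big].
\]
Then $\E\lambda(S)=1$, so $\E X=v$.

The conditional mean of the noise is $a(S):=(\lambda(S)-1)v$. It vanishes for $S>2\tau$, and $\E\|a(S)\|\le2\|v\|$. Since $\lambda_1\|v\|\le8\tau/C'$ and $\|v\|\le\sigma/2$, we also have $\|a(S)\|\le S$. Thus $R\le S(1+\|U\|/\sqrt d)$, which gives Assumption~\ref{ass:tail}.

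Apply Lemma~\ref{lem:bock} given $S$, with $\chi(y):=\one\{y>t\}/y\le y^k/t^{k+1}$. For $C'$ large,
\[
\|\E[\Theta\one\{R>t\}]\|\le Ct^{-k-1}\E\big[\|a(S)\|S^k\big]\le C\|v\|\tau^kt^{-k-1}\le(\sigma/t)^{p+\gamma}.
\]
So Assumption~\ref{ass:dir} holds with $\theta=0$, for this law and all its orthogonal images.

For $e:=v/\|v\|$, we have
\[
\mathcal I(e)\le\lambda_1\|v\|^2/\tau^2\le8(\|v\|/\sigma)^2(\sigma/\tau)^{2-p}\le C(\epsilon/\sigma)^q.
\]
If $128N\mathcal I(e)\le d$, Lemma~\ref{lem:assouad} gives $\|\nabla f(\hat x)\|^2\ge2\epsilon^2$ with probability at least $1/3$. Hence $N\ge cd(\sigma/\epsilon)^q$.

\emph{Second term.}
This is a standard two-point argument, as in \cite{BCL}. Let $s_0:=\sigma/(2p')$, and let $A$ be Pareto with $\Pb(A>t)=(s_0/t)^p$ for $t\ge s_0$. Choose $\tau$ with $\E[A\one\{A>\tau\}]=3\epsilon$, so that $\Pb(A>\tau)=(6\epsilon/\sigma)^{p'}$. Put $A':=A(1+\one\{A>\tau\})$, and compare $X:=(A-\E A)e_1$ with $X':=(A'-\E A)e_1$.

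Both $A$ and $A'$ are positive, with mean at most $\sigma$. So for either law and $t\ge\sigma$, we have $\Theta=e_1$ on $\{R>t\}$, and $\Pb(A>2t)\le\Pb(R>t)\le\Pb(A>t/2)$. Both assumptions therefore hold, with $\theta=e_1$.

The two means differ by $3\epsilon$, so no point is $\epsilon$-stationary for both problems. If $N\le\frac13(\sigma/(6\epsilon))^{p'}$, all $N$ samples coincide with probability at least $2/3$. The two success probabilities then sum to at most $4/3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clip}]
With probability $1/(3p')$, let $A$ be Pareto of index $p$ on $[3,\infty)$. Otherwise let $A=0$. Then $\E A=1$, and $\zeta:=(A-1)e_1$ satisfies both assumptions with $\sigma=3$, $\theta=e_1$, every $\gamma$, and a constant $c_0$ depending on $p$.

Put $\chi(a):=\Pb(a|Z|\le\tau)$. Let $r_0\le2$ be the value of $r$ when $A=0$. This is the smallest value of $r$. By \eqref{eq:clipmean} and $\E(A-1)=0$, the first two coordinates of $\bar G(\psi_\tau)$ satisfy
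\[
|\bar G_1|=\E\big[(A-1)(\chi(r_0)-\chi(r))\one\{A\ge3\}\big],\qquad0<\bar G_2\le\epsilon\chi(r_0).
\]
Let $\bar\tau:=\max\{1,\tau\}$. We have $\chi(r)\le\tau/r$ and $\chi(r_0)\ge\min\{1,\tau\}/3$. So $\chi(r)\le\chi(r_0)/2$ whenever $A-1\ge6\bar\tau$, and hence $|\bar G_1|\ge c\,\chi(r_0)\bar\tau^{1-p}$.

If $\rho_M(a\psi_\tau)\le\epsilon^2/4$, then $a\bar G_2\ge\epsilon/2\ge|a\bar G_1|$. This forces $a\ge1/2$ and $\bar\tau^{1-p}\le C\epsilon$. For small $\epsilon$ it follows that $\tau\ge c\epsilon^{-1/(p-1)}$. Finally,
\[
\|a\psi_\tau\|_2^2\ge\tfrac14\tau^2\,\Pb(|Z|\ge1)\,\Pb(r\ge\tau)\ge c\tau^{2-p},
\]
so $n\ge c\tau^{2-p}/\epsilon^2\ge c\epsilon^{-p'}$.
\end{proof}

\end{document}
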